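# Partitioned Scheduling of Parallel Real-Time Tasks with a Doubly Logarithmic Speedup Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservation-based federated scheduling achieves a constant speedup factor for sporadic DAG tasks by pinning servers to processors, but the subtasks still move between the servers. This paper pins the subtasks themselves. We prove that every constrained-deadline DAG task set that is feasible on $M$ processors with free migration has a static mapping of subtasks to processors under which an online preemptive scheduler meets all deadlines at speed $O(\log\log M)$. The same holds for arbitrary deadlines if the jobs of each task must run one after another. The bound does not depend on the number of tasks, their DAGs, or their timing parameters. The scheduler is centrally coordinated, and we claim no bound on its computation time. In contrast, if every thread of a barrier-synchronous task must stay on one processor, even a clairvoyant scheduler can need speed $\Omega(\sqrt{\log M/\log\log M})$.

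## 1 Introduction

A sporadic real-time task $\tau_i$ releases jobs at least $T_i$ time units apart, and each job is due $D_i$ time units after its release. Deadlines are *implicit* if $D_i=T_i$ for all tasks, *constrained* if $D_i\le T_i$, and *arbitrary* in general. A parallel task is described by a directed acyclic graph (DAG) of sequential subtasks.

Ueter et al. [1] serve each DAG task by sequential reservation servers, partition these servers, and obtain a speedup factor of $3+2\sqrt2$. Their analysis lets any running server execute any ready subjob of its job. The application is therefore not partitioned: the code and data of a subtask must be available wherever its task has a server. We ask how much speed is needed when each subtask is available on exactly one processor.

### Task Model

There are $M$ identical processors and finitely many tasks, each with a finite DAG. Subtask $v$ has worst-case execution time (WCET) $c_v>0$. Task $\tau_i$ has total WCET $C_i$ and critical-path length $L_i$. A job may start only when the previous job of its task has finished. This is no restriction for constrained deadlines.

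A task set is **feasible** if every legal release sequence has a preemptive, migratory schedule that meets all deadlines at unit speed. Considering synchronous and periodic releases gives the necessary conditions used in [1]:

$$L_i\le\min\{D_i,T_i\},\qquad \sum_i \frac{C_i}{T_i}\le M,\qquad \sum_{i:\,D_i\le t}C_i\le Mt\quad(t>0). \tag{1}$$

A schedule is **partitioned** if each subtask always executes on one processor, which is fixed offline and is the same for all jobs. An **online** scheduler learns of a job at its release. It may preempt, idle, and coordinate the processors. A subjob that finishes early idles for the rest of its WCET.

### Related work

- *Global and federated scheduling.* Global earliest-deadline-first (EDF) scheduling has speedup factor $2-1/M$ [2]. Federated scheduling has a constant factor for implicit deadlines [3] but not for constrained deadlines [4]. Reservations restore a constant factor [1]. Both [1] and [2] move subjobs at run time.
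- *Partitioned parallel tasks.* Decomposition gives a constant factor for implicit-deadline synchronous tasks [5]. Response-time analyses exist for partitioned DAG tasks [6, 7] and for gangs with fixed processors [8]. We know of no published speedup bound against the migratory optimum for partitioned constrained-deadline DAG tasks.
- *Sequential workloads.* Partitioning sporadic sequential tasks costs a factor of at most $3-1/M$ [9]. For independent jobs known in advance, migration can be eliminated at constant cost [10], and speed 2 suffices [11].

We borrow random delays and successive refinement of time frames from Leighton, Maggs and Rao [12]. Using one random placement for all request sets, which are served by repeated halving, is in the spirit of Upfal and Wigderson [13]. Section 4.1 adapts the Calderón–Zygmund stopping-time argument.

### Contributions

- Pinning whole threads can require speed $\Omega(\sqrt{\log M/\log\log M})$ under every scheduler (Theorem 1).
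- Every task set satisfying (1) has a partitioned, deterministic, online, preemptive schedule at speed $O(\log\log M)$ (Theorem 2). This is the main result.
- The main technique is a *rotating* mapping, under which delaying a job has the effect of migrating it.

We do not decide whether a constant factor is possible.

## 2 Issues of Thread Pinning for Constrained-Deadline Systems

A *barrier-synchronous* task consists of equally long chains of subtasks, called *threads*. The $q$-th subtask of every thread precedes the $(q+1)$-th subtask of every thread. The obvious way to partition such a task is to assign each thread to a processor.

**Theorem 1.** *For every sufficiently large $M$, there is a feasible set of constrained-deadline barrier-synchronous tasks with the following property. For every assignment of threads to processors, some release sequence requires speed $\Omega(\sqrt{\log M/\log\log M})$, even if the sequence is known in advance.*

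*Proof.* Let $k$ be the largest multiple of 4 with $k^{2k^2}\le M$, so $k=\Theta(\sqrt{\log M/\log\log M})$. For $j=1,\dots,k$ put
$$w_j=k^{2k(k-j)},\qquad D_j=k^{k-j},\qquad T_j=kD_j .$$
Let $M'\in[M/2,M]$ be a multiple of $w_1$. There are $M'/w_j$ tasks of type $j$. Each has $w_j$ threads, and each thread has $4D_j$ subtasks of WCET $1/4$.

Halving the WCETs establishes (1). The proof of [1, Theorem 4] shows that a constrained-deadline set satisfying (1) is schedulable with migration at speed $3+2\sqrt2<6$. Dividing the WCETs by 12 therefore gives a feasible set. We show that the undivided set needs speed $s\ge k/16$.

There are at least $kM/2$ threads. We can thus form $M$ disjoint *bundles*, each consisting of $k/4$ threads on a common processor.

Index the unit intervals of $[0,k^k)$ by their base-$k$ digits $t=(t_1,\dots,t_k)$, most significant first. Each task $A$, of type $j(A)$, independently draws a uniform digit $r_A$. It releases jobs periodically so that it is active exactly when $t_{j(A)}=r_A$. For a bundle $b$, let
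$$y_b(t)=\prod_{A\text{ has a thread in }b}k\cdot\mathbf 1[t_{j(A)}=r_A].$$
Then $\mathbb E\,y_b(t)=1$. Let $y_A(t)$ be the sum of $y_b(t)$ over the bundled threads of $A$. Define $\bar y_A(t)$ in the same way, omitting the factors of tasks of types greater than $j(A)$.

Put $j=j(A)$ and condition on the digits of all tasks of types at most $j$. Then $y_A(t)-\bar y_A(t)$ is a sum of at most $w_j$ centred terms bounded by $k^{k/4}$. It vanishes if $j=k$. Otherwise each term is correlated with at most $k^2w_{j+1}$ terms. The variance is at most $w_jw_{j+1}k^{2+k/2}\le(w_j/k)^2$. Hence
$$\sum_A\mathbb E|y_A(t)-\bar y_A(t)|\le M.$$

Suppose every outcome is schedulable at speed $s$. Let $x_A(t)\le s$ be the work of the first thread of $A$ in interval $t$. Because of the barriers, every thread of $A$ does at least $x_A(t)-1/2$ work there. A bundle does at most $s$ work, so
$$s\sum_{b,t}y_b\ \ge\ \sum_{A,t}y_A\,(x_A-\tfrac12)\ \ge\ \sum_{A,t}\bar y_Ax_A-s\sum_{A,t}|y_A-\bar y_A|-\tfrac12\sum_{A,t}y_A .$$
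The function $\bar y_A$ is constant between each release of $A$ and its deadline, and is zero elsewhere. Thus $\sum_t\bar y_Ax_A=\sum_t\bar y_A$. Taking expectations and dividing by $Mk^k$ gives $s\ge k/4-s-k/8$. ∎

To beat this bound, a mapping must send successive subtasks of a thread to different processors.

## 3 Rotation-Based Partitioning

Map a chain of unit subtasks to processors $x,x-1,x-2,\dots$ modulo $M$. If it starts at time $a$, it uses processor $x+a-t$ at time $t$. In coordinates that rotate with time, it stays at $x+a$. The scheduler can therefore choose its place by choosing its delay.

Short subtasks can wait for a rotation through all $M$ processors. Medium subtasks will rotate through only polylogarithmically many processors, with the rest of their location chosen randomly offline. The few places where the released jobs collide too often are executed slowly. Long subtasks do not rotate.

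### 3.1 Basic Concepts

Logarithms are binary, and all constants in $O(\cdot)$ are absolute. Assume (1).

Let $W_i$ be the power of two with $\min\{D_i,T_i\}/4<W_i\le\min\{D_i,T_i\}/2$. The **window** of a job is the first interval $[qW_i,(q+1)W_i)$, $q\in\mathbb Z$, that starts at or after its release. It suffices to execute every job in its window. Tasks with equal $W_i$ form a **class**. By (1), a class with window length $W$ has total WCET at most $8MW$.

Round $M$ down to a power of two and divide all WCETs by $2^{12}$, at a constant cost in speed. With $\omega_i=256C_i/W_i$, we then have
$$L_i\le \frac{W_i}{256},\qquad\sum_{i:\,W_i=W}\omega_i\le M,\qquad\sum_i\frac{\omega_iW_i}{T_i}\le M. \tag{2}$$

Put $\ell=\log M$. We use four standard facts.

- **(EDF)** Consider requests, each with an interval and a budget. Suppose that for every interval $I$, the requests inside $I$ have total budget at most $s|I|$. Then EDF serves all of them on one processor of speed $s$ [15].
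- **(C1)** If $X$ is a sum of independent variables in $[0,1]$ and $z\ge6\,\mathbb EX$, then $\Pr[X\ge z]\le2^{-z}$.
- **(C2)** Let $X$ be a sum of variables in $[0,\ell]$ whose successive conditional means are bounded by constants with sum $\nu$. Then $\Pr[X\ge(1+1/\ell)\nu+\ell^4]\le e^{-\ell^2}$. This is Markov's inequality for $e^{X/\ell^2}$, using $e^y\le1+(1+1/\ell)y$ on $[0,1/\ell]$.
- **(Merging)** Partitioned speed-$s$ schedules for $q$ disjoint job sets can be merged at speed $qs$. Cut time at every multiple of $\min_iW_i$ and whenever one of the schedules changes. In each resulting interval, each processor runs its at most $q$ subjobs consecutively. All schedules below are predictable up to the next multiple of $\min_iW_i$, so this can be done online.

**Lemma 1.**

*(a) Let each item belong to a task $\tau_i$ and have a weight $u\in(0,1]$. Suppose $\sum u\le2b$ in every class and $\sum uW_i/T_i\le2b$ overall. Then the items can be put into $b$ bins so that all these sums are at most 7 in every bin.*

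*(b) Let $e_i\ge0$ satisfy $\sum_{W_i=W}e_i\le KW$ for every $W$, and $\sum_ie_i/T_i\le K$. Then the sum of $e_i$ over all jobs with windows inside an interval $I$ is at most $3K|I|$.*

*Proof.* (a) Insert the items one by one. Fewer than $b/3$ bins have a sum above 6 for the item's class, and fewer than $b/3$ have a second sum above 6. Choose any other bin.

(b) Only tasks with $W_i\le|I|$ contribute, each with at most $1+|I|/T_i$ jobs. Summing over the powers of two $W\le|I|$ gives at most $2K|I|+K|I|$. ∎

By (b), one processor of speed $O(M)$ can run all tasks. We may therefore assume that $M$ exceeds any fixed constant. Let $G$ be the power of two in $[\ell^{10},2\ell^{10})$.

Tasks with $\omega_i\le1$ are run sequentially. Lemma 1 with weights $\omega_i$, followed by (EDF), schedules them at constant speed.

For every other task, let $m_i$ be the power of two in $[\omega_i,2\omega_i)$. Then $m_i\le M$ and
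$$\sum_{i:\,W_i=W}m_i\le2M,\qquad\sum_i m_iW_i/T_i\le2M. \tag{3}$$
Its **table** is a non-preemptive list schedule on $m_i$ virtual processors, called **lanes** and indexed from 0. The table has length at most $C_i/m_i+L_i\le W_i/128$ [14].

Tasks with one common value $m_i=m$ also need only constant speed. Apply Lemma 1 with unit weights to $M/m$ groups of $m$ processors. Each group acts as one EDF processor on which a job replays its table. We use this for each of the $\log G$ values $m>M/G$.

Split the remaining tasks by $\log W_i \bmod 4\log G$. **Until Theorem 2, we consider one of these $4\log G$ sets and show that it needs only constant speed.**

### 3.2 The Mapping

Define
$$F=G^2,\quad H=F-2G,\quad n=\lceil\ell/\log G\rceil,\quad f_j=F^{2j}\ (j\in\mathbb Z),\quad B=f_n,\quad R=f_5 .$$
Then $G\mid H$, $M\mid G^n$, $M^4\le B\le M^5$, and $n=o(\ell)$. After rescaling time by a power of two, every class has $W=16Rf_J$ for an integer $J$. We call it class $J$. Its *leaf level* $j_0=nr_0$ is the multiple of $n$ with $n\le J-j_0<2n$.

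**Frames** divide execution time. A level-$j$ frame is an interval $[qf_j,(q+1)f_j)$. Its $F^2$ children, of level $j-1$, are arranged in row-major order in an $F\times F$ array. Rows and columns are indexed from 0.

**Cells** divide table time in the same way, using $H\times H$ arrays. In class $J$, a cell of level $j\in[j_0,J]$ has length
$$\lambda_j=\tfrac12f_{j_0}H^{2(j-j_0)} .$$
Since $(F/H)^{4n}\le2$, we have $f_j/4\le\lambda_j\le f_j/2$. Cells of level $J$ are **segments**, cells of level $j_0$ are **leaves**, and cells of level at least $j_0+2$ are **laps**. Every task has its own cells, which form $R$ segments covering $[0,E)$, where $E=R\lambda_J\ge W/64$.

Each subtask $v$ gets a type and a **core** $Y_v$. The core is a subinterval of its table interval with $c_v\le10|Y_v|$.

| Type | WCET | Core |
|---|---|---|
| long | $c_v\ge4\lambda_{J-1}$ | a union of level-$(J-1)$ cells |
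| medium, of level $j$ with $j_0<j<J$ | $4\lambda_{j-1}\le c_v<4\lambda_j$ | a union of children of one level-$j$ cell |
| short, of rank $r\le r_0$ | $2B^{r-1}\le c_v<2B^r$ | inside one leaf |

Cores exist because discarding the partial cells at both ends loses at most half the length, and an interval shorter than $4\lambda_j$ meets at most five level-$j$ cells. The level-$j$ cell containing the core of a medium subtask of level $j$ is its **slot**. The parent of the slot is **its lap**.

We identify the processors both with $\mathbb Z_M$ and with $\mathbb Z_G\times\{0,\dots,M/G-1\}$. A subtask in lane $x$ is mapped as follows.

- **Long.** It goes to the *home processor* of its lane. Homes are chosen by Lemma 1(a), with the lanes as items of weight 1.
- **Medium.** Every lap $Z$ has a label $(s_Z,y_Z)$ with $0\le s_Z<G$ and $0\le y_Z<M/G$. If the slot is in column $c$ of $Z$, the subtask goes to
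$$\bigl(-(c+s_Z)\bmod G,\ \ y_Z\oplus x\bigr),$$
where $\oplus$ is bitwise exclusive or. We call $\lfloor y_Z/m_i\rfloor$ the **block** of $Z$.
- **Short, of rank $r_0$.** It goes to $x-\sum_{h=0}^{n-1}\rho_hG^h \bmod M$. Here $\rho_h$ is the row of the level-$(j_0+h)$ cell that contains its core.
- **Short, of rank $r<r_0$.** It goes to $x-\lfloor\sigma_v/B^r\rfloor\bmod M$, where $\sigma_v$ is its start time in the table.

### 3.3 Mapping Constraints

We first adjust the tables, then choose the cores in the adjusted tables, and finally choose the labels.

**Lemma 2.** *Idle time can be inserted into a table with $m$ lanes so that it ends by $E$ and the following hold for every processor $p$.*

*(a) For every $r<r_0$ and every interval $Y$, the subtasks on $p$ of rank at most $r$ with cores in $Y$ have total WCET at most $6m|Y|/M+6B^{r+1}$.*

*(b) The short subtasks on $p$ with cores in one segment have total WCET $O(mf_J/M)$.*

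*Proof.* Treat the ranks $r<r_0$ that occur in increasing order. Sort the rank-$r$ subtasks by start time. Without separating equal start times, cut the list into chunks of total WCET in $[M^2B^r,2M^2B^r)$ and a smaller remainder.

At the first start time of each chunk, delay all subtasks that start then or later by $uB^r$, where $u$ is independent and uniform in $\{0,\dots,M-1\}$. This preserves the validity of the table and the order of start times. It also preserves the processors of all lower ranks, since $M\mid B$. The total delay over all ranks is at most $C_i/M\le W/256$, so the table ends by $E$.

The accumulated values of $u$ modulo $M$ are independent and uniform for the different chunks. Form groups of $M^2$ consecutive chunks. By (C1), a group puts more than $6/M$ of its WCET on $p$ with probability at most $2^{-3M}$. The groups are independent, so we can fix an outcome in which this happens for no group and no processor.

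The rank-$r$ subtasks that start in a given interval consist of whole groups and at most $4M^4B^r\le4B^{r+1}$ further WCET. Apply this to all ranks up to $r$ and to the interval $Y$ extended to the left by $2B^r$. The subtasks counted have total WCET at most $m(|Y|+4B^r)$, which proves (a).

For a uniformly random leaf of a segment, $\sum_h\rho_hG^h$ is uniform modulo $G^n$: given $\rho_0,\dots,\rho_{h-1}$, its $h$-th digit is uniform because $G\mid H$. The sum is therefore uniform modulo $M$, and rank $r_0$ contributes at most $10m\lambda_J/M$ on $p$. For the other ranks, use (a) and $B^{r_0}\le f_J/M$. This proves (b). ∎

At run time, each job receives an **address** $a\in\{0,\dots,M-1\}$ with base-$G$ digits $a_0,a_1,\dots$. A level-$j$ cell in row $\rho$ and column $c$ of its parent $Z$ has the **shifted coordinates**
$$(\rho+a_{j-j_0},\ c+s_Z),$$
where $s_Z=0$ if $Z$ is not a lap. The **position** of a cell in an ancestor is the sequence of shifted coordinates leading down to it. Its *absolute position* consists of its segment's index and its position in that segment. At most $B^2\le M^{10}$ positions are possible within a segment.

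A **team** $S$ is a nonempty set of tasks of one class with a common number $m$ of lanes, together with an address for each task. Put $\mu(S)=|S|mG/M$. For each absolute position $\pi$ of a lap, the team has two kinds of **counters**.

- For a block $\beta$, each lap at $\pi$ with block $\beta$ adds 1 to counter $(\pi,\beta)$. The *nominal value* of this counter is $\mu(S)$.
- For a processor $p$, each lap $Z$ at $\pi$ adds $G\,\mathrm{len}_p(Z)/|Z|$ to counter $(\pi,p)$. Here $\mathrm{len}_p(Z)$ is the total core length of the subtasks on $p$ whose lap is $Z$. The nominal value is the average of these counters over all $M$ processors.

The cores counted in $\mathrm{len}_p(Z)$ lie in one lane and in one residue class of columns modulo $G$. Hence
$$\mathrm{len}_p(Z)\le|Z|/G, \tag{4}$$
and every nonzero contribution to a counter lies in $[H^{-4},1]$. Let $e_{i,p}$ be the total core length of the medium subtasks of $\tau_i$ on $p$.

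**Lemma 3.** *The labels can be chosen so that the following hold.*

*(a) For every team $S$, one can mark at most $10\ell^2H^4|S|$ laps so that the unmarked laps add at most $6\nu+\ell^2$ to each counter of nominal value $\nu$.*

*(b) For every $p$, we have $\sum e_{i,p}\le12E$ in each class and $\sum_ie_{i,p}/T_i\le8$ overall.*

*Proof.* Draw all labels independently and uniformly. Every medium subtask then lands on a uniform processor.

Fix a team and a level of laps, and condition on the labels of the higher levels. This fixes the positions and nominal values at this level. The mean of each counter is at most its nominal value. While some counter violates the bound in (a), select it and mark all laps that contribute to it.

For a fixed sequence of $q$ counters with nominal values $\nu_1,\dots,\nu_q$, let $X$ be the sum over all laps of the lap's first nonzero contribution along the sequence, if it has one. Its terms are independent, and $\mathbb EX\le\sum_h\nu_h$. If the procedure selects exactly this sequence and marks at least $zH^4$ laps, then
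$$X\ge\max\Bigl\{6\sum_h\nu_h+q\ell^2,\ z\Bigr\}.$$
By (C1), this has probability at most $2^{-(q\ell^2+z)/2}$. There are at most $M^{12}$ counters, so summing over all nonempty sequences gives at most $2^{-z/2}$.

Take $z=10\ell|S|$. A class has at most $M$ tasks, at most $M^{2s}$ teams of size $s$, and at most $\ell$ levels. Thus (a) fails for the class with probability at most $\ell\sum_{s\ge1}M^{-3s}\le1/4$.

In one class, $\sum_i e_{i,p}$ is a sum of independent lap contributions of size at most $\lambda_J$. Its mean is at most $2E$ by (3). It exceeds $12E$ for some $p$ with probability at most $M2^{-12R}\le1/4$.

Now condition each class separately on avoiding both failures. Each conditioning event has probability at least $1/2$, and the classes remain independent. Let $X_J=G\sum e_{i,p}/T_i$, summed over class $J$, and let $\eta_J$ be its unconditioned mean. By (3), $\sum_J\eta_J\le2G$. By (4), its lap contributions lie in $[0,1]$, so $\mathbb E2^{X_J}\le e^{\eta_J}$ before conditioning. Since $2^{X_J}-1\ge0$, after conditioning
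$$\mathbb E2^{X_J}\le1+2(e^{\eta_J}-1)\le e^{2\eta_J}.$$
Therefore $\Pr[\sum_JX_J\ge8G]\le e^{4G}2^{-8G}<1/M$. A union bound over $p$ finishes the proof. ∎

The mapping is now fixed. By the choice of homes and Lemmas 1(b) and 3(b), for every processor $p$ and interval $I$,

$$\text{the jobs with windows inside } I \text{ have long and medium WCET } O(|I|) \text{ on } p. \tag{5}$$

## 4 Scheduling the Reservations

We give every subjob one or more reservations on its processor and serve them by EDF.

### 4.1 Clocks

The jobs that share a window form a **batch**, which is *active* during that window. Its *width* $w\le2M$ is its total number of lanes. Its *height* $h$ is the total width of the batches whose windows strictly contain its own. Both are known when the window starts.

Number the lanes of the batch $h,\dots,h+w-1$, job by job. The address of a job is the number of its lane 0, modulo $M$. Divide the window into $4R$ **phases** of length $4f_J$.

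The **generation** of the batch is $\lfloor h/(36M)\rfloor$. Each generation $\gamma$ has a clock. It runs at unit rate when the largest generation among the active batches is $\gamma$ or $\gamma+1$, and stands still otherwise. At most one even and one odd clock run at any time.

**Lemma 4.** *Let $P$ be a phase of a batch of class $J$. The total width of the active batches of classes at most $J$ averages at most $18M$ over $P$. The clock of the batch's generation runs for at least half of $P$.*

*Proof.* Windows of classes below $J-5$ that meet $P$ lie inside $P$. By (3) and Lemma 1(b), they contribute at most $6M$ to the average. Each of the classes $J-5,\dots,J$ contributes at most $2M$.

Whenever the clock stands still during $P$, some active batch has height above $h+36M$. The total width in question then exceeds $36M$, which can happen for at most half of $P$. ∎

The **frame of a phase** is the first level-$J$ frame on its clock that starts at or after the clock's reading at the start of the phase. By Lemma 4, this frame ends within the phase.

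Within one generation, disjoint phases have disjoint frames. The batches whose phase frames contain a given clock time therefore have nested windows. Consequently,

$$\text{their lane numbers are distinct and lie in an interval of length } 38M. \tag{6}$$

### 4.2 Steps and Delays

For each $m$, let $S$ be the team formed by the batch's jobs with $m$ lanes. Mark its laps according to Lemma 3(a). At least half of its jobs have at most $20\ell^2H^4$ marks. These jobs keep their marks and form a **tier** with parameter $\mu=\mu(S)$. Repeat with the remaining jobs, marking afresh. The batch has at most $2\ell^2$ tiers, and their parameters sum to at most $2wG/M$.

A cell of a job is **cut** if it is a marked lap, a child of one, or an ancestor of one. Leaves are never cut. The maximal uncut cells are the job's **steps**. They partition its table, and their number is at most
$$R+H^2(H^2+\ell)\cdot20\ell^2H^4\le2R .$$

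A medium subtask is *fast* if its slot is uncut. Its slot then lies in one step, and its lap is unmarked. Otherwise it is *slow*, and its core is a union of steps.

Each job gets a delay $d\in\{0,\dots,R-1\}$ and executes its $q$-th step in phase $d+q$. The following invariant controls the interference within a tier.

**Definition 1.** A *member* of level $k$ is a pair $(Q,Z)$, where $Q$ is a step and $Z$ is a level-$k$ cell of the same job with $Z\subseteq Q$ or $Q\subseteq Z$. Let $Z'$ be the cell at position $\pi$ in $Z$, and let its level be $j>j_0$. The member has these *loads*.

- For nonempty $\pi$ and a block $\beta$, load $(\pi,\beta)$ is 1 if $Z'\subseteq Q$ and the parent of $Z'$ has block $\beta$. Otherwise it is 0.
- For a processor $p$, load $(\pi,p)$ is $G/\lambda_j$ times the total core length of the medium subtasks on $p$ whose slot lies in $Q$ and whose lap lies in $Z'$.

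Both loads are 0 if no cell has position $\pi$. A family of members of one level and one tier is **$\theta$-balanced** if each load, summed over the family, is at most $\theta$.

By (4), every load of a single member is at most $2n\le\ell$. The *family of a phase* for a tier consists of the tier's steps in that phase, each paired with its segment.

**Lemma 5.** *The delays of a batch can be chosen so that in every phase:*

*(a) the family of each tier is $\bigl((1+1/\ell)(6\mu+\ell^3)+\ell^4\bigr)$-balanced;*

*(b) on each processor, the parts of medium cores inside the steps of the phase have total length at most $13\lambda_J$.*

*Proof.* Fix a tier and a segment index. Consider all steps of the tier in segments with that index, each paired with its segment. We claim that this family is $(6\mu+\ell^3)$-balanced.

Only unmarked laps contribute. Each job adds at most 1 to load $(\pi,\beta)$, so this load is at most $6\mu+\ell^2$ by Lemma 3(a).

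Load $(\pi,p)$ at level $j$ is at most a weighted sum of the unmarked counter totals $(\pi',p)$, where $\pi'$ equals or extends $\pi$. A position of level $k$ has weight $\lambda_k/\lambda_j$. Each job has total core length at most $m\lambda_j$ in its cell at $\pi$, so the weighted nominal values sum to at most $\mu$. The weights of one level sum to at most $(F/H)^{4n}\le2$. The load is thus at most $6\mu+4n\ell^2\le6\mu+\ell^3$, which proves the claim.

Choose the delays independently and uniformly. A step falls into a given phase with probability at most $1/R$, and there are $R$ segment indices. Each load of the phase therefore has mean at most $6\mu+\ell^3$.

For (b), multiply the lengths by $G/\lambda_J$. Each job contributes at most $\ell$ by (4), and the mean is at most $12G$ by Lemma 3(b). Both statements follow from (C2) and a union bound over $M^{O(1)}$ conditions. ∎

### 4.3 Placing the Steps

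Give each tier $N=\lceil12\mu\rceil+\ell^6$ consecutive integers as its **colours**. The tiers of a batch receive consecutive ranges. These begin directly after the colours of the batch with the smallest strictly containing window, or at 0 if there is none. A batch uses at most $24wG/M+3\ell^8$ colours.

The members of a phase's family are placed in the frame of the phase. We then work downwards. A member $(Q,Z)$ placed in a frame receives a colour $\kappa$ of its tier. Let $Z'$ be a child of $Z$ that meets $Q$ and has shifted coordinates $(\rho,c)$. We place $(Q,Z')$ in the child frame with row and column
$$\bigl(\rho,\ c+(\kappa\bmod G)\bigr).$$
This frame exists because $H+2G=F$. If $Z$ has level $j_0+1$, we use no colour shift.

**Lemma 6.** *Let a family of level $k\ge j_0+2$ be $\theta$-balanced, with $\theta\le N$. It can be coloured so that in every child frame:*

*(a) the family placed there is $\bigl((1+3/\ell)\theta+\ell^5\bigr)$-balanced;*

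*(b) for each colour and block, at most two members $(Q,Z)$ with that colour and block place a child $Z'\subseteq Q$ there.*

*Proof.* Group the members with $Z\subseteq Q$ by the block of $Z$. Each has a child with shifted coordinates $(G,G)$, so balance bounds each group's size by $\theta$. Group the members for which $Q$ is a child of $Z$ by the block of $Z$ and the shifted coordinates of $Q$. These groups also have size at most $\theta$. All other members form singletons.

Colour each group by an independent, uniformly random injection into the $N$ colours. Members of one colour that use the same child frame place children with equal shifted coordinates there. This gives (b).

Fix a child frame $(\rho,c)$ and a load with position $\pi$. A member of colour $\kappa$ contributes its own load at the position $(\rho,\,c-(\kappa\bmod G))$ followed by $\pi$. Every member's colour is uniform on the same set. The expected sum is therefore an average of load sums of the given family, and is at most $\theta$.

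Before drawing the colours, split each group into $\ell$ parts of size at most $\lceil N/\ell\rceil$. Fix $u$ and reveal only the colours in the $u$-th parts. At each draw, each colour has conditional probability at most $1/(N(1-1/\ell))$. Applying (C2) for each $u$ and adding bounds the load by
$$\frac{1+1/\ell}{1-1/\ell}\,\theta+\ell^5\le(1+3/\ell)\theta+\ell^5,$$
except with probability $\ell e^{-\ell^2}$. A union bound over $M^{O(1)}$ conditions proves (a). ∎

Lemmas 5 and 6 are applied at most $2n$ times in succession. Since $n=o(\ell)$,
$$(1+3/\ell)^{2n}\,(6\mu+\ell^3+2n\ell^5)\le N .$$
Hence Lemma 6 applies at every stage, and all families above the leaf level are $N$-balanced.

Finally, translate each leaf into its frame, starting at offset
$$a\sum_{r<r_0}B^r=\frac{aB^{r_0}}{B-1}\le\frac{f_{j_0}}2,$$
where $a$ is the job's address. For each step $Q$, this defines an increasing, measure-preserving map $\Phi$ from $Q$ into the frame of its phase.

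**Definition 2.** Each nonempty part $Y_v\cap Q$ receives a **reservation** on the processor of $v$, with budget
$$c_v\,\frac{|Y_v\cap Q|}{|Y_v|}\le10|Y_v\cap Q|.$$
If $v$ is long or slow and $Q$ is not a segment, the reservation's interval is the whole frame of the phase. Otherwise it is the smallest interval containing $\Phi(Y_v\cap Q)$.

In the first case $Y_v$ covers $Q$, so no predecessor or successor of $v$ has a part in $Q$. Steps use successive phases, and $\Phi$ is increasing. Serving all reservations therefore completes every job in its window and respects precedence. Moreover, the reservations of one lane are disjoint, and each is at least as long as its part.

### 4.4 Competitiveness

Fix a generation and a processor $p$. Times now refer to the generation's clock, except that phases remain intervals of real time.

**Lemma 7.** *For every time $t$, level $j$ and rank $r$:*

*(a) the batches with $j_0<j<J$ whose phase frames contain $t$ have distinct colours, all in an interval of length $O(G)$;*

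*(b) $O(1)$ reservations on $p$ of fast medium subtasks of level $j$ contain $t$;*

*(c) $O(1)$ reservations on $p$ of short subtasks of rank $r$ contain $t$.*

*Proof.* (a) These batches have nested windows. They, and all batches nested between them, belong to this generation and to classes strictly between $j$ and $j+2n$. Their total width is at most $38M$, and their colour ranges are consecutive. They use at most $24\cdot38G+6n\ell^8=O(G)$ colours.

(b) Let $c$ be the column of the level-$j$ frame containing $t$. If a member of colour $\kappa$ places a slot in this frame, the subtasks with that slot have first processor coordinate $\kappa-c \bmod G$. By (a), only $O(1)$ colours are compatible with $p$. A colour determines the tier, and $p$ then determines the block. Lemma 6(b) leaves at most two members, and in each of them $p$ determines the lane.

(c) Consider such a subtask in lane $x$ of a job with address $a$. Suppose first that $r=r_0$ for its class. Let $\rho_h(t)$ be the row of the level-$(nr+h)$ frame containing $t$. Then $\rho_h(t)=\rho_h+a_h$, so
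$$x+a\equiv p+\sum_{h=0}^{n-1}\rho_h(t)G^h\pmod M .$$

Now suppose $r<r_0$. Leaves and their frames start at multiples of $MB^r$. The leaf offset is congruent to $(a+\varepsilon)B^r$ modulo $MB^r$, with $0\le\varepsilon<1$. Since $c_v<2B^r$,
$$x+a\equiv p+\lfloor t/B^r\rfloor-e\pmod M\qquad\text{for some }e\in\{0,1,2,3\}.$$

The lane's number is congruent to $x+a$, so it lies in one of five residue classes determined by $p$, $t$ and $r$. By (6), there are $O(1)$ such lanes. ∎

**Lemma 8.** *For every interval $I$, the reservations on $p$ inside $I$ have total budget $O(|I|)$.*

*Proof.* Choose $j$ with $f_j\le|I|<f_{j+1}$. We distinguish two kinds of phases whose frames meet $I$.

*Phases of classes $J\le j$.* The inclusion-maximal ones are disjoint. Their frames are therefore disjoint, and they lie in an interval of length $3|I|$. These maximal phases have total length at most $12|I|$. It suffices to show that, for each maximal phase $P$, the phases inside $P$ put budget $O(|P|)$ on $p$.

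- Long and medium subtasks of jobs with windows inside $P$ are covered by (5).
- The other jobs belong to at most six classes, as in Lemma 4. By Lemma 5(b) and the choice of homes, each of their phases $P'$ has long and medium budget $O(|P'|)$ on $p$.
- By Lemma 2(b), a phase $P'$ of a batch of width $w$ has short budget $O(w|P'|/M)$ on $p$. By Lemma 4, these budgets sum to $O(|P|)$.

*Phases of classes $J>j$.* The interval $I$ meets at most two frames of level $j+1$. There are thus at most two such phases per class, and their total width is at most $76M$ by (6). Reservations that span a whole phase frame are longer than $I$ and do not count. Three types remain.

*Long subtasks.* A remaining part has length at least $\lambda_{J-1}$, so only classes $j+1$ and $j+2$ can contribute. Each has at most seven lanes with home $p$, and each lane contributes at most $10|I|$.

*Fast medium subtasks.* Those of levels above $j+2$ are too long. Each of the levels $j$, $j+1$ and $j+2$ contributes $O(|I|)$ by Lemma 7(b).

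A subtask of level below $j$ has its lap inside a level-$j$ cell. Its reservation lies in the frame where the corresponding member is placed. In one level-$j$ frame, balance at the empty position bounds a tier's budget of this kind by $10N\lambda_j/G$. By Lemma 7(a), the sum over all tiers is $O(f_j)$. The level-$j$ frames meeting $I$ have total length at most $3|I|$, so all these levels together contribute $O(|I|)$.

*Short subtasks.* Choose $r$ with $B^{r+2}\le|I|<B^{r+3}$. Ranks above $r+4$ are too long. Each of the ranks $r+1,\dots,r+4$ contributes $O(|I|)$ by Lemma 7(c).

Every class under consideration has $B^{r_0+2}>f_J>|I|$, and hence $r<r_0$. For each step, $\Phi^{-1}(I)$ is an interval of length at most $|I|$. By Lemma 2(a), the step's subtasks of rank at most $r$ contribute at most $6m|I|/M+6B^{r+1}$. There are at most $76M$ steps, with at most $76M$ lanes in total, and $MB^{r+1}\le|I|$. Their sum is $O(|I|)$. ∎

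**Theorem 2.** *There is an absolute constant $K$ with the following property. Every sporadic DAG task set satisfying (1) on $M\ge4$ processors has a static mapping of subtasks to processors and a deterministic online preemptive scheduler that meets all deadlines at speed $K\log\log M$. In particular, this holds for all feasible constrained-deadline sets, and for all feasible arbitrary-deadline sets in which the jobs of each task must run one after another.*

*Proof.* Consider one of the $4\log G$ sets from Section 3.1. Lemmas 2 and 3 fix its mapping offline, independently of the releases.

When a window starts, its batch and all enclosing batches are known. Simultaneous starts are handled from the longest window to the shortest. The scheduler finds the marks, delays and colours by finite search, so every reservation is known by the start of its phase.

By Lemma 8 and (EDF), a constant speed serves all reservations of one generation on its clock. The even generations can share one set of $M$ processors, because their clocks never run simultaneously. The same holds for the odd generations. Two constant-speed schedules therefore suffice for this set.

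Including the sequentially executed tasks and those with $m_i>M/G$, we obtain at most $1+9\log G$ partitioned schedules of constant speed. Merging them requires speed $O(\log G)=O(\log\log M)$. ∎

### Future research

The factor $\log\log M$ arises only from the split into task sets in Section 3.1. Its size is dictated by union bounds over all processors, which need $G$ to be polylogarithmic in $M$. Whether local arguments can give a constant factor remains open. The constants here are very large, and we have no efficient test for the property in Lemma 3(a). An explicit mapping with a lightweight scheduler would be needed for practical use.

## References

[1] N. Ueter, G. von der Brüggen, J.-J. Chen, J. Li, K. Agrawal. Reservation-based federated scheduling for parallel real-time tasks. arXiv:1712.05040, 2017; conference version in RTSS 2018.

[2] V. Bonifaci, A. Marchetti-Spaccamela, S. Stiller, A. Wiese. Feasibility analysis in the sporadic DAG task model. ECRTS 2013.

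[3] J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill, A. Saifullah. Analysis of federated and global scheduling for parallel real-time tasks. ECRTS 2014.

[4] J.-J. Chen. Federated scheduling admits no constant speedup factors for constrained-deadline DAG task systems. *Real-Time Systems*, 2016.

[5] A. Saifullah, K. Agrawal, C. Lu, C. Gill. Multi-core real-time scheduling for generalized parallel task models. RTSS 2011.

[6] J. Fonseca, G. Nelissen, V. Nélis, L. M. Pinho. Response time analysis of sporadic DAG tasks under partitioned scheduling. SIES 2016.

[7] D. Casini, A. Biondi, G. Nelissen, G. Buttazzo. Partitioned fixed-priority scheduling of parallel tasks without preemptions. RTSS 2018.

[8] N. Ueter, M. Günzel, G. von der Brüggen, J.-J. Chen. Hard real-time stationary GANG-scheduling. ECRTS 2021.

[9] J.-J. Chen. Partitioned multiprocessor fixed-priority scheduling of sporadic real-time tasks. ECRTS 2016.

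[10] B. Kalyanasundaram, K. Pruhs. Eliminating migration in multi-processor scheduling. *Journal of Algorithms*, 2001.

[11] N. Megow, B. Zondervan. The power of migration on identical machines is two. arXiv:2611.12034, 2026.

[12] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

[13] E. Upfal, A. Wigderson. How to share memory in a distributed system. *Journal of the ACM*, 1987.

[14] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 1969.

[15] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 1974.
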